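# The Cost of Changing One Utility in a Linear Fisher Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Simplex-like algorithms of Garg, Mehta, Sohoni and Vishnoi reach a market equilibrium by lowering one utility at a time. Their polynomial pivot bound uses two devices: utilities are rounded to powers of one number, and they are lowered on a scaling schedule. We prove lower bounds on what happens without these devices, already for linear markets.

First, let budgets be arbitrary, and let the nonzero utilities come from a fixed finite set whose ratios generate a group of rank $r\ge2$. In a market with $n$ buyers and goods, moving one utility between two of these values makes the prices change direction $\Theta(n^r)$ times in total in the worst case. It can also force $\Omega(n^r)$ complementary pivots. For utilities in $\{0,1,\dots,W\}$ with $W\ge3$, the exponent is the number of primes up to $W$. Second, with utilities of $O(n)$ bits, the algorithm without scaling can need $2^{\Omega(n)}$ pivots under every order of lowering the utilities. Third, it is NP-hard to decide whether a buyer can gain any positive amount by misreporting her utilities, even when all budgets are equal and every buyer values at most two goods.

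## 1 Introduction

### 1.1 Moving in utility space

In a linear Fisher market, buyers with fixed budgets and linear utilities compete for divisible goods. Equilibrium prices exist and are unique [10], and they can be computed in polynomial, even strongly polynomial, time [8, 14]. We study how they move when a single utility changes.

This question arises in two settings. An algorithm can start from a trivial market and correct the utilities one by one, following the equilibrium as it goes. A strategic buyer can vary the utility she reports and look for the outcome she likes best [1].

### 1.2 The one step bound

Garg, Mehta, Sohoni and Vishnoi [11] turned the first idea into a complementary pivoting method. Their *basic algorithm* sets every utility to the maximum input value and then lowers each, once, to its true value. They prove that it terminates.

Their polynomial bound rests on the *One Step Bound* [11, Theorem 2.3]: if all utilities are integer powers of one number, then lowering one exponent by one takes linearly many pivots. Its proof bounds how often a buyer or good joins the rising or the falling part of the market. Scaling the exponents then gives polynomially many pivots overall. However, general utilities must first be rounded to very high powers of a number close to 1. For this reason their exact algorithm runs in polynomial time only conditionally on a sign problem of Cucker, Koiran and Smale [7].

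Three questions remain. Does a bound like the One Step Bound hold without rounding, at least for small integer utilities? Can a good order of the utilities replace scaling? And can moving in utility space make the strategic problem tractable? The last is prompted by the suggestion in [11] that such an algorithm would help in analyzing misreports.

### 1.3 Our contribution

We give negative answers to all three, the last unless P = NP.

**Theorem 1.1 (Main Theorem, Informal).** *The following hold for linear Fisher markets with $n$ buyers and goods.*

1. *Fix $W\ge3$, and let $\pi(W)$ count the primes up to $W$. With utilities in $\{0,\dots,W\}$ and arbitrary budgets, lowering one utility from 2 to 1 makes the prices change direction $\Theta(n^{\pi(W)})$ times in total in the worst case. It can take $\Omega(n^{\pi(W)})$ pivots.*
2. *On some markets with $O(n)$-bit data, the basic algorithm takes $2^{\Omega(n)}$ pivots for every order of the utilities.*
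3. *Deciding whether a given buyer has a strictly profitable misreport is NP-hard, even with equal budgets and at most two valued goods per buyer.*

So the One Step Bound is the rank-one case of a general law, in which each further independent ratio costs a factor of $n$. The utilities $\{0,1,2,3\}$ already force quadratically many pivots, and no bound polynomial in $n$ and $W$ holds. With equal budgets, equilibrium allocations are those that maximize Nash welfare, so the third statement also applies to manipulating that rule.

The results have three limits. Our upper bound counts changes in the motion of prices, and does not bound the extra pivots that ties can cause. The gain in the hardness result is exponentially small, so we claim no hardness of approximation. Finally, none of the results contradicts the polynomial pivot bound for the scaling algorithm.

### 1.4 Organization of the paper

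Section 2 defines the model and states the theorems. Section 3 builds markets whose prices evaluate min-max circuits. Section 4 proves the three theorems, and Section 5 discusses related work. Appendix A proves a lemma on finitely generated groups of reals.

## 2 Overview of the model and results

### 2.1 The linear model

Each good has unit supply. Buyer $i$ has budget $M_i>0$ and utility $U_{ij}\ge0$ per unit of good $j$. She *values* $j$ if $U_{ij}>0$. Every buyer values some good, and every good is valued by some buyer. The *size* of a market is the number of buyers plus the number of goods.

An equilibrium consists of prices $p_j$, spendings $q_{ij}$ and numbers $\lambda_i\ge0$ with

$$q_{ij}\ge0,\qquad U_{ij}\lambda_i\le p_j,\qquad \sum_i q_{ij}=p_j,\qquad \sum_j q_{ij}=M_i, \tag{2.1}$$

$$q_{ij}\,(p_j-U_{ij}\lambda_i)=0. \tag{2.2}$$

This is the linear case of LCP 1 in [11]. Each buyer spends *optimally*: her whole budget goes to goods that maximize $U_{ij}/p_j$, and this maximum is $1/\lambda_i$. Equilibria exist, and $p$ and $\lambda$ are positive and unique [10]. We write $p(X)=\sum_{j\in X}p_j$.

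### 2.2 One step of the algorithm

A *step* lowers one utility $U_{ab}$ from $\beta$ to $\alpha>0$. It starts at an old equilibrium. For the new utilities this point satisfies (2.1), and it satisfies (2.2) except possibly at $(a,b)$.

For every other pair, one of the two inequalities in (2.1) is *held* tight. A *pivot* switches the held inequality of at most one pair and then moves along a line segment, possibly of length zero, within (2.1). The step ends as soon as (2.2) holds at $(a,b)$. Ties may be resolved in any way.

**Lemma 2.1.** *Let $\beta\ge t_0>\dots>t_T\ge\alpha$. The step passes, in this order, through equilibria for $U_{ab}=t_0,\dots,t_T$. If a linear function of the prices alternates in sign at these equilibria, the step takes at least $T$ pivots.*

*Proof.* If $q_{ab}=0$ initially, the starting point is an equilibrium for all these values. Otherwise $\lambda_a/p_b$ starts at $1/\beta$ and varies continuously. The first point where it equals $1/t$ is an equilibrium for $U_{ab}=t$. If it never reaches $1/t$, the step ends with $q_{ab}=0$, and the last point is such an equilibrium. The second claim holds because a linear function is monotone on each segment. ∎

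### 2.3 The results

For a finite set $A$ of positive reals, let $\Lambda$ be the additive group generated by the numbers $\log(\gamma/\gamma')$ with $\gamma,\gamma'\in A$. Then $\Lambda\cong\mathbb Z^r$, and we call $r$ the *rank* of $A$. A set of powers of one number has rank at most 1, and $\{1,\dots,W\}$ has rank $\pi(W)$.

The number of *turns* of a function on an interval is the least number of points needed to cut the interval into pieces on which the function is monotone.

**Theorem 2.1 (Rank Bound).** *Fix $A$ of rank $r\ge2$ and $\alpha<\beta$ in $A$. Consider markets of size at most $n$, with arbitrary budgets, in which $U_{ab}$ falls from $\beta$ to $\alpha$ and all other utilities lie in $A\cup\{0\}$.*

1. *Every equilibrium price has $O(n^{r-1})$ turns, and the price vector traces a polygonal line with $O(n^r)$ segments.*
2. *For all large $n$ there is such a market in which $\Omega(n)$ prices have $\Omega(n^{r-1})$ turns each, and the step takes $\Omega(n^r)$ pivots.*

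*The implied constants depend only on $A$.*

One expensive step does not defeat the basic algorithm, since another order might avoid that step. The next theorem rules this out.

**Theorem 2.2 (Every Order).** *For all large $k$ there is a market with $6k+8$ goods, $O(k)$ buyers, integer budgets of value $O(k)$, and rational utilities in $[1/2,1]$ of $O(k)$ bits, on which the basic algorithm takes at least $2^{k-1}$ pivots. This holds for every starting solution, every resolution of ties, and every order of the utilities, even an adaptive one.*

In the strategic problem, one buyer may report any nonzero vector of nonnegative utilities while the other reports stay fixed. Her *payoff* is her true utility for her bundle in an equilibrium of the reported market. The truthful payoff is the same in all equilibria. After a misreport the payoff may depend on the allocation chosen, and our result holds for every such choice.

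**Theorem 2.3 (Manipulation).** *From a CNF formula one can construct in polynomial time a market with unit budgets, in which every buyer values at most two goods, and a designated buyer, such that:*

1. *If the formula is satisfiable, some report gives her more than her truthful payoff in every equilibrium.*
2. *Otherwise, no report gives her more than her truthful payoff in any equilibrium.*

## 3 Circuit Markets

### 3.1 Comparing prices

The following two lemmas are standard gross-substitutes arguments. The second is a form of the monotonicity used in [11], proved here without assuming non-degeneracy.

**Lemma 3.1.** *Let a set of buyers spend optimally, according to $q$ at positive prices $p$ and according to $q'$ at positive prices $p'$. Let $X$ be the set of goods maximizing $p'_j/p_j$.*

*(a) No buyer spends more on $X$ under $q'$ than under $q$.*

*(b) Let $K\ge1$. Suppose that each good $j$ either has $p'_j\le Kp_j$, or has $p_j=m_j+\sum_iq_{ij}$ and $p'_j=m'_j+\sum_iq'_{ij}$ for some amounts of outside money with $0\le m'_j\le Km_j$. Then $p'\le Kp$.*

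*Proof.* If a good of $X$ is optimal for a buyer at $p'$, then at $p$ it is strictly better than every good outside $X$. She therefore spends everything on $X$ at $p$, which gives (a). If the maximum ratio exceeded $K$, every good of $X$ would be of the second kind in (b). Then (a) would give $p'(X)\le Kp(X)$, a contradiction. ∎

**Lemma 3.2.** *Let $(p,q,\lambda)$ and $(p',q',\lambda')$ be equilibria for $U_{ab}=t$ and $U_{ab}=t'$, where $0<t'<t$. Put $R_j=p'_j/p_j$ and $R_i=\lambda'_i/\lambda_i$. Then $R_b\le R_v\le R_a$ for every buyer or good $v$. Moreover $R_b\le1\le R_a$ and $R_a/R_b\le t/t'$. In particular, prices are continuous in $t$.*

*Proof.* By (2.1) and (2.2), $q'_{ij}>0$ implies $R_i\ge R_j$. Likewise $q_{ij}>0$ implies $R_j\ge R_i$, unless $(i,j)=(a,b)$.

If $p'=p$, all ratios are 1 except possibly $R_a\ge1$. Otherwise $\max R>1>\min R$, because the sum of prices is fixed.

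Suppose that $a$ is not among the buyers and goods maximizing $R$. Then this set contains a good. Its goods receive new spending only from its buyers, and those buyers put all their old spending on these goods. So the total price of these goods did not rise, a contradiction. Similarly, suppose that $b$ is not in the minimizing set. Its goods received old spending only from its buyers, who put all their new spending on these goods. So their total price did not fall, again a contradiction.

Finally, if $q_{ab}>0$, then $\lambda_a/p_b=1/t$ and $\lambda'_a/p'_b\le1/t'$. If $q_{ab}=0$, the old equilibrium remains one and all ratios are 1. ∎

### 3.2 From circuits to markets

A *circuit* is an acyclic digraph without parallel arcs and with two sources $x,y$. Its arcs are called *wires*, and wire $(u,v)$ carries a real *shift* $c_{uv}$. Every other node is a max gate or a min gate. On input $d$, the nodes take the values

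$$z_x=d,\qquad z_y=-d,\qquad z_v=\max_{(u,v)}(z_u+c_{uv})\quad\text{or}\quad z_v=\min_{(u,v)}(z_u+c_{uv}).$$

Each $z_v$ is a 1-Lipschitz function of $d$. We fix $\varepsilon\le1/4$ and assume that all $|z_v(d)|\le\varepsilon$ whenever $|d|\le\varepsilon$.

A *circuit market* has one good per node $v$, with a *nominal price* $\rho_v>0$ and a *tolerance* $\delta_v\ge3\varepsilon\rho_v$. We aim for prices of the form

$$p_v=\sigma\rho_ve^{z_v(d)},\qquad \sigma>0,\quad |d|\le\varepsilon. \tag{3.1}$$

Let $s_v=1$ for max gates and for $x$, and let $s_v=-1$ for min gates. Define

$$\Delta_v=2\delta_v+\sum_{(v,w)}\Delta_w,\qquad \omega_v=\frac12\Big(s_v\Delta_v-\sum_{(v,w)}s_w\Delta_w\Big)\ \ (v\ne y),\qquad \omega_y=-\sum_{v\ne y}\omega_v.$$

Thus $\Delta_v$ is the sum of $2\delta_w$ over all directed paths starting at $v$, where $w$ is the end of the path. Also $|\omega_v|\le\Delta_v$ for $v\neq y$.

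Every buyer has a *home* good. If she values a second good, it is her *away* good. There are three kinds of buyers.

- Each wire $(u,v)$ has a *wire buyer* with budget at least $\Delta_v$. She values only $u$ and $v$, in the ratio $U_v/U_u=e^{c_{uv}}\rho_v/\rho_u$. Her home is $u$ if $v$ is a max gate, and $v$ if it is a min gate.
- The *driver* has budget at least $\Delta_x$, home $y$ and away good $x$.
- There may be any number of *passive* buyers, whose home is optimal at all prices (3.1). An example is a *single-minded* buyer, who values only her home.

Let $N_v$ be the total budget of the buyers with home $v$. We require

$$\rho_v=N_v+\omega_v\quad\text{for all }v. \tag{3.2}$$

In particular, $\sum_v\rho_v$ is the total money.

**Lemma 3.3.** *Let $p$ be of the form (3.1).*

*(a) If $|p_v-\rho_v|<\delta_v$ for all $v$, the wire buyers can spend optimally so that every gate clears while the passive buyers stay at home. Moreover, $p_v>N_v$ for every max gate $v$ without outgoing wires.*

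*(b) If the driver has $U_x/U_y=e^{2d}\rho_x/\rho_y$, the equilibrium prices are (3.1) with $\sigma=\sum_v\rho_v/\sum_v\rho_ve^{z_v(d)}$. In some equilibrium the passive buyers stay at home and the driver spends at most $\Delta_x$ on $x$.*

*Proof.* For the buyer of wire $(u,v)$, the ratio of $U_v/p_v$ to $U_u/p_u$ is $e^{z_u+c_{uv}-z_v}$. So her home is always optimal, and she is indifferent when her wire attains the maximum or minimum at $v$.

Choose one such wire for each gate $v$. Its buyer will spend an amount $f_v$ away, and all other money stays at home. Let $f_{vw}=f_w$ if wire $(v,w)$ is chosen, and $f_{vw}=0$ otherwise. Gate $v$ clears exactly when

$$p_v=N_v+s_vf_v-\sum_{(v,w)}s_wf_{vw}.$$

By (3.2), this is equivalent to

$$s_v\Big(f_v-\frac{\Delta_v}2\Big)=(p_v-\rho_v)+\sum_{(v,w)}s_w\Big(f_{vw}-\frac{\Delta_w}2\Big).$$

Define $f_v$ by this equation, in reverse topological order. Inductively, the right side has absolute value less than $\delta_v+\sum_{(v,w)}\Delta_w/2=\Delta_v/2$. Hence $0<f_v<\Delta_v$, which proves (a).

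In (b) we have $|\log\sigma|\le\varepsilon$, so $|p_v-\rho_v|\le(e^{2\varepsilon}-1)\rho_v<\delta_v$. The driver is indifferent. We can therefore treat $x$ as one more max gate, with the driver as its chosen buyer. All goods other than $y$ now clear, and $y$ clears because the prices sum to the total money. ∎

### 3.3 Folding

Take positive numbers $c_1,\dots,c_k$ with $c_i\ge2c_{i+1}$, and put $\varepsilon=2c_1$. The *fold* starts from nodes $x_0,y_0$ with values $d,-d$. It has gates $x_i,y_i$ given by

$$z_{x_i}=\max(z_{x_{i-1}},z_{y_{i-1}})-c_i,\qquad z_{y_i}=\min(z_{x_{i-1}},z_{y_{i-1}})+c_i.$$

Their values are $d_i$ and $-d_i$, where $d_0=d$ and $d_i=|d_{i-1}|-c_i$. These stay in $[-\varepsilon,\varepsilon]$ when $d$ does.

**Lemma 3.4.** *For each of the $2^k$ sign patterns there is exactly one zero of $d_k$ at which $d_0,\dots,d_{k-1}$ have these signs, and there are no other zeros. At each zero, $|d|<\varepsilon$, all of $|d_0|,\dots,|d_{k-1}|$ are at least $c_k$, and $d_k$ has slope $\pm1$. In particular, $d_k$ changes sign $2^{k-1}$ times on $(0,\varepsilon)$.*

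*Proof.* Solve backwards from $d_k=0$, using $d_{i-1}=\pm(c_i+d_i)$. By induction $|d_i|\le\sum_{j>i}c_j\le c_i-c_k$. So $c_i+d_i\ge c_k$, and both signs are possible at each stage. Also $|d|\le2c_1-c_k$. Near a zero, no absolute value is evaluated at 0, so the slope is $\pm1$. ∎

### 3.4 Small tolerances

For Theorems 2.2 and 2.3 we use the following parameters. If the circuit has $g$ nodes, set

$$\delta_v=\delta=16^{-g},\qquad e^{c_i}=1+\delta^23^{-i},\qquad \varepsilon=2c_1\le\delta^2. \tag{3.3}$$

Then $c_i\ge2c_{i+1}$, because $(1+\xi)^2\le1+3\xi$ for $0\le\xi\le1$. At most $2^g$ paths start at any node, so

$$\Delta_v\le2\cdot8^{-g},\qquad \sum_v|\omega_v|\le4g\,8^{-g}. \tag{3.4}$$

Here $\omega$ does not depend on $\rho$. We may therefore choose any $N_v\in[2g,3g]$ and *define* $\rho$ by (3.2). For large $g$, the requirement $\delta\ge3\varepsilon\rho_v$ holds.

## 4 Proofs

### 4.1 The Rank Bound Theorem

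**The upper bound.** Let $B_n\subset\Lambda$ consist of the sums of at most $n$ terms $\log(\gamma/\gamma')$ with $\gamma,\gamma'\in A$. In a fixed basis of $\Lambda$, its elements have coordinates $O(n)$. Fixing all coordinates but one shows that an interval of length $\log(\beta/\alpha)$ contains $O(n^{r-1})$ elements of $B_n$.

Fix a good $j$, and let $t=U_{ab}$. By Lemma 3.2, both $\log(p_j/\lambda_a)$ and $\log(p_j/p_b)$ are continuous and monotone in $t$, and each varies by at most $\log(\beta/\alpha)$. Consider the values of $t$ for which

$$\log(p_j/\lambda_a)\in\log\alpha+B_n\qquad\text{or}\qquad\log(p_j/p_b)\in B_n. \tag{4.1}$$

They form a union of $O(n^{r-1})$ closed intervals, possibly points. On each of these, $p_j$ is a fixed multiple of $\lambda_a$ or of $p_b$, and so is monotone.

Now consider the graph of pairs $(i,j')\ne(a,b)$ with $U_{ij'}\lambda_i=p_{j'}$. If $j$ is connected to $a$ or $b$, multiplying these equations along a path gives (4.1). Otherwise the prices in the component of $j$ sum to the budgets in it, and their ratios are determined by its edges. Then $p_j$ belongs to a finite set that does not depend on $t$. By continuity, $p_j$ is constant on every interval where (4.1) fails. Thus $p_j$ has $O(n^{r-1})$ turns.

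The common refinement over all goods has $O(n^r)$ intervals. On each, $p=\lambda_aP+p_bQ+S$ for fixed nonnegative vectors $P,Q,S$. As the sum of prices is constant, $p$ moves along a line segment. This proves part 1.

**The lower bound.** A shift that is a sum of $l$ logarithms of ratios from $A$ can be realized by a path of $O(l)$ wires. So we need many shifts at different scales, with small total length. The next lemma, proved in Appendix A, provides them without any Diophantine assumption on $A$.

**Lemma 4.1.** *Fix $\varepsilon_0>0$. For every $k$ there are positive $c_1,\dots,c_k\in\Lambda$ with $c_i\ge2c_{i+1}$ and $2c_1\le\varepsilon_0$, such that $e^{c_i}$ is a product of $l_i$ ratios of elements of $A$ and $\sum_il_i=O(2^{k/(r-1)})$.*

We choose $\varepsilon_0\le1/4$ below, depending only on $A$ and satisfying $e^{2\varepsilon_0}\le\beta/\alpha$.

*The circuit.* Take the fold with these shifts and with $x_0=x$, $y_0=y$. Attach to each of $x_k$ and $y_k$ a complete binary tree of one-input max gates with $m$ leaves. For each $j\le m$, feed the $j$-th leaves of the two trees into a max gate, called a *witness*. All new shifts are zero, so every witness has value $|d_k|$. The circuit is layered, and all in-degrees and out-degrees are at most 2.

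Let $\kappa=\max A/\min A$, and fix $l_0$ with $\kappa^{l_0}\ge4$. For a wire with shift $c$, write $e^c=\gamma_1\cdots\gamma_l$ as a product of ratios from $A$. Pad with ones so that $l\ge l_0$, and use the same $l$ for all wires between two given layers. Replace the wire by a path of $3l$ wires through one-input max gates, with the whole shift on the last wire. Give the buyers on this path the utility ratios, head over tail,

$$\kappa^{-1},\kappa^{-1},\gamma_1,\ \ \kappa^{-1},\kappa^{-1},\gamma_2,\ \ \dots,\ \ \kappa^{-1},\kappa^{-1},\gamma_l.$$

Each of these ratios can be realized by two utilities in $A$.

Set $\rho_x=\rho_y=1$, and determine the other nominal prices from $U_v/U_u=e^{c_{uv}}\rho_v/\rho_u$. This is consistent, because every path between two consecutive original layers multiplies $\rho$ by the same factor $\kappa^{-2l}$.

*The budgets.* Any three consecutive ratios have product at most $\kappa^{-1}$, and the absolute values of the shifts on a path sum to at most $\varepsilon$. So a path of $h$ wires from $v$ to $w$ has $\rho_w\le2\kappa^{2-h/3}\rho_v$. At most $2^{1+h/(3l_0)}\le2\kappa^{h/6}$ paths of $h$ wires start at $v$.

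Put $C=\sum_{h\ge0}4\kappa^{2-h/6}$ and $\delta_v=3\varepsilon_0\rho_v$. Then

$$\Delta_v\le6C\varepsilon_0\rho_v,\qquad\sum_v\rho_v\le2C,\qquad|\omega_y|\le12C^2\varepsilon_0.$$

Give the driver and each wire buyer the least permitted budget. Those with home $v$ then own at most $3\Delta_v$ in total, plus $\Delta_x$ if $v=y$. For small enough $\varepsilon_0$, this is less than $\rho_v-\omega_v$ for every $v$. One single-minded buyer per good, with utility $\alpha$, supplies the difference. Now (3.2) holds.

The market has size $O(2^{k/(r-1)}+k+m)$. We can therefore keep its size at most $n$ while taking $2^k=\Theta(n^{r-1})$ and $m=\Theta(n)$.

*The step.* Let $a$ be the driver, let $b=x$, and set $U_{ay}=\alpha$. The range of $U_{ax}$ includes $\alpha e^{2d}$ for all $d\in[0,\varepsilon]$, and there Lemma 3.3(b) gives the prices.

The number $1/p_x$ is proportional to $\sum_v\rho_ve^{z_v-d}$. Every term is nonincreasing in $d$, and the term for $y$ strictly decreases. So $p_x$ strictly increases with $d$. Symmetrically, $p_y$ strictly decreases.

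Near a zero $d^*$ of $d_k$, a witness $w$ has price $\sigma\rho_we^{|d-d^*|}$. This is a fixed multiple of $p_y$ to the left of $d^*$ and of $p_x$ to the right. Hence each of the $m$ witness prices has $2^{k-1}$ strict local minima, and at least that many turns.

To count pivots, let $i$ be the buyer of the wire entering $w$ from the side of $x_k$. If $d_k<0$, then $U_{iw}\lambda_i<p_w$. If $d_k>0$, the other wire buyer does not buy $w$. Since $p_w>N_w$ by Lemma 3.3(a), every equilibrium then has $q_{iw}>0$.

By Lemmas 2.1 and 3.4, the held inequality of $(i,w)$ is switched at least $2^{k-1}$ times. There are $m$ such pairs, so the step takes at least $m2^{k-1}=\Omega(n^r)$ pivots. ∎

### 4.2 The Every Order Theorem

We run the last significant step of the algorithm backwards. Raising a utility may damage the folds it touches. Additional buyers, called sensors, pass the disturbance to $x$ and $y$, and this drives an undamaged fold through its whole range.

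**The market.** Take three folds that share the sources $x,y$. In each, $x_0$ is a min gate with sole input $x$, and $y_0$ is a max gate with sole input $y$, both with shift zero. There are $g=6k+8$ nodes, and we use (3.3).

List the goods as follows. First comes $x$. Then come $x_k,\dots,x_0,y_0,\dots,y_k$ for each fold in turn. Last comes $y$. Let $N_v$ be $2g$ plus the position of $v$ in this list.

The driver has $U_x/U_y=\rho_x/\rho_y$. For every gate $v$ add two *sensors*: one with home $v$ and away good $x$, and one with home $y$ and away good $v$. A sensor has

$$U_{\rm away}/U_{\rm home}=e^{-3\varepsilon}\rho_{\rm away}/\rho_{\rm home}.$$

Sensors are passive, because node values differ by at most $2\varepsilon$.

The driver, the wire buyers and the sensors have budget 1. At most $g+2$ of them share a home. One single-minded buyer per good, with a positive integer budget, brings the total to $N_v$.

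*Every away good precedes its buyer's home in the list.* Scale each buyer's utilities so that her home has utility 1. By (3.4), all away utilities then lie in $(1/2,1)$ for large $g$. Finally, replace every zero utility by $1/2$, keeping the same homes and away goods. The data have the sizes stated in the theorem.

**Prices near the nominal ones.** Put $\ell_v=\log(p_v/\rho_v)$. Call $p$ *near* if it sums to the total money and its *spread* $\max\ell-\min\ell$ is at most $8\varepsilon$. Then all $|\ell_v|\le8\varepsilon$, and for large $g$,

$$\sum_v|p_v-N_v|<1/4. \tag{4.2}$$

So near prices increase along the list, and any two differ by a factor less than 2. Throughout the algorithm, home utilities equal 1 and all utilities are at most 1. Hence, at near prices, nobody buys a good later than her home or a good of utility $1/2$.

Consider the last step of the run that lowers a utility $U_{ab}$ with $b$ earlier than the home of $a$. It lowers $t=U_{ab}$ from 1 to its input value $\alpha$. All other utilities of this kind already have their input values. So at near prices during this step, each buyer buys only her home or away good, except that $a$ may also buy $b$.

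**Claim 4.1.** *In a near equilibrium for any $t\in[\alpha,1]$, every buyer spends some money at home.*

*Proof.* Suppose that $i$ does not, and let $J$ be the set of goods earlier than her home. Then $J$ receives her whole budget, which is at least 1. It also receives the budgets of all buyers with home in $J$. So $p(J)\ge N(J)+1$, contradicting (4.2). ∎

**The sources move apart.** For $t=\alpha$, consider the solution of Lemma 3.3(b) with $d=0$. Its spread is at most $2\varepsilon$, so the utilities absent from the circuit market do not affect optimality. It is therefore an equilibrium, and it has $\ell_x=\ell_y$.

For $t=1$, the equilibrium is not near. Otherwise $a$ would strictly prefer $b$ to her home, contrary to Claim 4.1. By continuity there is a least $t^*>\alpha$ at which the spread is $8\varepsilon$, and the equilibrium is near for all $t\in[\alpha,t^*]$.

At $t^*$, home is optimal for the driver and for every sensor, by Claim 4.1. Their away utilities are at least the input values, so each gives $\ell_{\rm away}\ge\ell_{\rm home}-3\varepsilon$. Therefore

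$$\ell_x\ge\max\ell-3\varepsilon,\qquad\ell_y\le\min\ell+3\varepsilon.$$

The continuous function $d(t)=(\ell_x-\ell_y)/2$ thus has $d(\alpha)=0$ and $d(t^*)\ge\varepsilon$.

**One fold still computes.** The home and away goods of $a$ meet at most one fold, and $b$ lies in at most one. Let $J$ be the set of gates of a fold that contains none of these goods.

Fix $t\in[\alpha,t^*]$ with $d=d(t)\in[0,\varepsilon]$, and let $p$ be the equilibrium prices. Let $\hat p$ be given by (3.1) with $\sigma=e^{(\ell_x+\ell_y)/2}$. Then $\hat p$ agrees with $p$ on $x$ and $y$. Also $|\log(\hat p_v/\rho_v)|\le9\varepsilon$, so for large $g$ Lemma 3.3(a) applies to $\hat p$.

Keep only the buyers whose home or away good lies in $J$, and only their utilities for their home and away goods. All these goods lie in $J\cup\{x,y\}$. At both $p$ and $\hat p$, these buyers have optimal spendings that clear $J$. Apply Lemma 3.1(b) in both directions, with $K=1$ and no outside money. It gives $p=\hat p$ on $J$.

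In this fold, the linear function $p_{x_k}/\rho_{x_k}-p_{y_k}/\rho_{y_k}$ therefore has the sign of $d_k$. By Lemma 3.4, there are $2^{k-1}+1$ increasing values of $d$ in $[0,\varepsilon]$ at which this sign alternates. As $t$ increases, $d(t)$ first reaches them in that order. Lemma 2.1 now shows that this one step takes at least $2^{k-1}$ pivots. ∎

### 4.3 The Manipulation Theorem

The buyer's report selects a truth assignment. If it satisfies the formula, one gate becomes slightly more expensive. That draws money from the rest of the market and lowers the prices she pays.

**The circuit.** Add a fresh first variable and a unit clause requiring it to be true. Let $k$ be the number of variables, which we may assume is large.

Start with the fold on $x_0=x$, $y_0=y$. Represent variable $i$ by node $x_{i-1}$ and its negation by $y_{i-1}$. Add a max gate for each clause, and a min gate over all clauses with value $\Phi(d)$. With $h=c_{k+1}$, add two more gates that compute the *output*

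$$\Psi(d)=\max\{\Phi(d),\ \min(d+h,-d+h)\}.$$

Give every added gate a partner with the opposite value, by exchanging max and min, negating the shifts, and using the partners of its inputs. All nodes now come in pairs with opposite values. Use (3.3), where $g\ge k$ is the final number of nodes. All values lie in $[-\varepsilon,\varepsilon]$, and $\eta:=h/\varepsilon\ge3^{-k}/4$.

The unit clause gives $\Phi(0)\le0$, so $\Psi(0)=h$. If $\Phi(d)>0$, then setting variable $i$ true exactly when $d_{i-1}>0$ satisfies the formula. For an unsatisfiable formula we therefore have

$$\Psi(d)-\Psi(0)\le-\min(h,|d|)\le-\eta|d|\qquad(|d|\le\varepsilon). \tag{4.3}$$

For a satisfiable formula, Lemma 3.4 gives $d^*\in(0,\varepsilon)$ with $\Phi(d^*)\ge c_k\ge2h$. Hence

$$\Psi(d^*)-\Psi(0)\ge\eta d^*. \tag{4.4}$$

**The market.** Every buyer has budget 1. The designated buyer $a$ has true utilities $\rho_x$ for $x$ and $\rho_y$ for $y$, and values nothing else. In the accounting of Section 3.2 she counts as two buyers of budget $1/2$: the driver, and a passive buyer with home $x$. Merging these two preserves the equilibrium of Lemma 3.3(b), since the driver is indifferent there.

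Add two passive *guards* who value only $x$ and $y$. One has home $x$ and $U_x/U_y=e^{2\varepsilon}\rho_x/\rho_y$. The other has home $y$ and $U_x/U_y=e^{-2\varepsilon}\rho_x/\rho_y$.

Fewer than $g$ wire buyers share a home. We can therefore add single-minded buyers until $N_x=N_y=2g+\frac12$, the output gate has $N_v=2g+1$, and all other gates have $N_v=2g$. All data are rational and computable in polynomial time. Opposite values cancel, so

$$\sum_vN_vz_v(d)=\Psi(d). \tag{4.5}$$

Let $F(d)=\sum_v\rho_ve^{z_v(d)}$, and let $p(d)$ denote the prices of Lemma 3.3(b). They arise when $a$ reports $e^{2d}\rho_x$ for $x$ and $\rho_y$ for $y$. If she spends $\tau$ on $x$ and $1-\tau$ on $y$ at these prices, her payoff multiplied by the total money is

$$V(d,\tau)=\big(\cosh d-(2\tau-1)\sinh d\big)\,F(d). \tag{4.6}$$

The truthful value is $F(0)$.

Write $\nu$ for any quantity whose absolute value is at most $8^{-g}$ times a fixed polynomial in $g$. For large $g$ it is smaller than $\eta$. By the mean value theorem,

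$$F(d)-F(0)=\sum_v\rho_ve^{\xi_v}\big(z_v(d)-z_v(0)\big)\qquad\text{for some }|\xi_v|\le\varepsilon.$$

By (3.3) and (3.4), $\rho_ve^{\xi_v}=N_v+\nu$. Since each $z_v$ is 1-Lipschitz, (4.5) gives

$$F(d)-F(0)=\Psi(d)-\Psi(0)+\nu|d|. \tag{4.7}$$

**How she can spend.** For $|d|\le\varepsilon$, let $Q(d)$ be the set of $\tau\in[0,1]$ such that the spending $(\tau,1-\tau)$, together with some optimal spending of the other buyers, clears the market at $p(d)$.

**Claim 4.2.** *Every $\tau\in[0,1]$ lies in some $Q(d)$. If $\tau\in Q(d)$, then $d>0$ implies $\tau\ge\frac12$, and $d<\varepsilon$ implies $\tau\le\frac12+\Delta_x$.*

*Proof.* By Lemma 3.3(b), each $Q(d)$ meets $[\frac12,\frac12+\Delta_x]$. It is an interval, because the conditions are linear at fixed prices. The graph of $Q$ is compact, because the conditions are closed in $(d,\tau,q)$. A compact set over an interval with nonempty connected fibers is connected. So $\bigcup_dQ(d)$ is an interval.

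At $d=\varepsilon$, the guard with home $x$ is indifferent. That guard can move money to $y$ while $a$ moves the same amount to $x$, so $1\in Q(\varepsilon)$. Symmetrically, $0\in Q(-\varepsilon)$. This proves the first statement.

Now let $d<d'$, $\tau\in Q(d)$ and $\tau'\in Q(d')$. Let $X$ be the set of goods maximizing $p_v(d')/p_v(d)$. It contains $x$ and not $y$, since node values are 1-Lipschitz. The maximum ratio exceeds 1, since the two price vectors differ and have the same sum. By Lemma 3.1(a), the other buyers do not increase their spending on $X$. Hence $\tau'>\tau$. Comparing with points of $Q(0)$ and $Q(\varepsilon)$ that lie in $[\frac12,\frac12+\Delta_x]$ proves the rest. ∎

**Satisfiable formulas.** Let $a$ make the report corresponding to $d^*$. In every equilibrium her spending $\tau$ on $x$ lies in $Q(d^*)$, so $2\tau-1\le2\Delta_x$. The first factor of (4.6) is then at least $1-4\Delta_xd^*$. Since $F=O(g^2)$, (4.4) and (4.7) give

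$$V(d^*,\tau)\ge F(0)+(\eta+\nu)d^*>F(0).$$

**Unsatisfiable formulas.** Take any report and any resulting equilibrium $(p,q)$. The report may make $a$ buy goods that she does not value. If $q_{ax}+q_{ay}=0$, her payoff is zero. Otherwise let $K=1/(q_{ax}+q_{ay})\ge1$ and $\tau=Kq_{ax}$, and choose $d$ with $\tau\in Q(d)$.

Apply Lemma 3.1(b) to the other buyers, treating her spending as outside money. It gives $p(d)\le Kp$. Thus

$$q_{ax}/p_x\le\tau/p_x(d),\qquad q_{ay}/p_y\le(1-\tau)/p_y(d),$$

and it suffices to bound $V(d,\tau)$. By Claim 4.2, the first factor of (4.6) is at most $1+d^2+4\Delta_x|d|$, which is $1+\nu|d|$. Now (4.3) and (4.7) give

$$V(d,\tau)\le F(0)-(\eta+\nu)|d|\le F(0).$$

This completes the proof of Theorem 2.3. ∎

## 5 Comparison with Related Work

The closest work is [11], which supplies the algorithm, the monotonicity of a step, and the rank-one bound. Our upper bound extends its counting argument. To our knowledge, no superlinear lower bound for one step was known, and no superpolynomial one for the basic algorithm. Chaudhury and Mehlhorn [4] prove polynomial lower bounds for a different family of algorithms, based on flows, for exchange markets.

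Exponentially long parametric paths are classical in network flows [16, 3], and they also occur for Wardrop equilibria [13]. Our fold is a price analogue of Zadeh's recursive network [16] and of the counting gadget of Disser and Skutella [9]. It is also the iterated tent map familiar from depth lower bounds for neural networks [15]. We do not claim this gadget as new. Those constructions choose their numbers freely and follow one designated parameter. Theorem 2.1 instead determines the exponent for each fixed set of numbers, and Theorem 2.2 lets the algorithm choose the order of the parameters.

Disser and Skutella [9] use a long parametric path to enumerate candidate solutions of an NP-complete problem, and Theorem 2.3 borrows that idea. The additional work is to control the buyer's payoff over all her reports, including those arbitrarily close to the truth. Carrying every signal together with its negation is the usual double-rail technique [12]. Encoding computation in prices is standard in hardness proofs for richer utility classes, such as [6].

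Adsul et al. [1] introduced the Fisher market game and characterized its Nash equilibria for two buyers. Chen, Deng, Zhang and Zhang [5] showed that a linear buyer can at most double her payoff by misreporting. Aziz et al. [2] proved that computing an expected-utility best response is NP-hard for the probabilistic serial rule. We know of no earlier hardness result for misreporting in linear Fisher markets.

## A Short Elements at Many Scales

We prove Lemma 4.1. A basis of $\Lambda$ defines a linear form $\theta$ on $\mathbb R^r$ that maps $\mathbb Z^r$ bijectively onto $\Lambda$. Let $\|\cdot\|$ be the maximum norm. For integer $w$, the number $e^{\theta(w)}$ is a product of $O(\|w\|)$ ratios from $A$, so it suffices to bound norms. All constants depend only on $A$ and $\varepsilon_0$.

For positive integers $L$ and $h$, call an integer $u$ *$(L,h)$-good* if $2^{u+1}\le\varepsilon_0/2$ and, for every $s\in[2^u,2^{u+1}]$, some $w\in\mathbb Z^r$ satisfies

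$$\|w\|\le(r+1)L,\qquad s\le\theta(w)\le(1+2^{-h})s.$$

**Lemma A.1.** *There is a constant $C_0\ge0$ such that at least $(r-1)\log_2L-rh-C_0$ integers are $(L,h)$-good.*

*Proof.* We choose vectors greedily, as in the definition of successive minima. Let $V_0=\{0\}$. Among the integer vectors of norm at most $L$ outside $V_{j-1}$, let $v_j$ have the least positive value $t_j=\theta(v_j)$. Let $V_j$ be the real span of $v_1,\dots,v_j$. Then $t_1\le\dots\le t_r$. Put $t_{r+1}=\infty$ and

$$T_j=\max\{\theta(\xi):\xi\in V_j,\ \|\xi\|\le L\},\qquad D_j=\min(T_j,\ t_{j+1},\ \varepsilon_0/2).$$

By the pigeonhole principle, there is a set $X_r\subseteq\{0,\dots,L\}^r$ of size $\Omega(L^{r-1})$ whose $\theta$-values lie in an interval of length $\varepsilon_0/2$. We construct nested sets $X_j$ whose differences lie in $V_j$ and whose values have diameter at most $D_j$. The set $X_r$ has these properties.

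Given $X_j$, cover its values by at most $1+D_j/t_j$ half-open intervals of length $t_j$, and let $X_{j-1}$ be the largest part. Its differences have norm at most $L$ and $|\theta|<t_j$. So they lie in $V_{j-1}$ and have $|\theta|\le D_{j-1}$. Since $X_0$ is a single point,

$$\prod_{j=1}^r(1+D_j/t_j)=\Omega(L^{r-1}). \tag{A.1}$$

Every $s\in(0,T_j]$ equals $\theta(\xi)$ for some $\xi=\sum_{i\le j}\xi_iv_i$ of norm at most $L$. The integer vector $w=\sum_{i\le j}\lceil\xi_i\rceil v_i$ has norm at most $(r+1)L$ and satisfies $s\le\theta(w)\le s+rt_j$. Thus $u$ is good whenever

$$2^hrt_j\le2^u\qquad\text{and}\qquad2^{u+1}\le D_j.$$

There are at least $\log_2(1+D_j/t_j)-h-\log_2r-3$ such integers. The ranges for different $j$ are disjoint, because $D_j\le t_{j+1}$. Summing over $j$ and using (A.1) proves the lemma. ∎

*Proof of Lemma 4.1.* For $i=1,\dots,k$ put

$$h_i=h_0+\Big\lceil\frac{k-i}{2r}\Big\rceil,\qquad L_i=\Big\lceil2^{(i+rh_i+C_0)/(r-1)}\Big\rceil,$$

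where the constant integer $h_0$ is large enough that $\sum_i2^{-h_i}\le1/2$. Then $L_i=O(2^{(k+i)/(2r-2)})$, so $\sum_iL_i=O(2^{k/(r-1)})$. By Lemma A.1, at least $i$ integers are $(L_i,h_i)$-good. We can therefore pick distinct integers $u_1,\dots,u_k$ such that $u_i$ is $(L_i,h_i)$-good.

Process them in increasing order of value, starting with $\mu=1$. At $u_i$, choose an integer vector $w_i$ of norm at most $(r+1)L_i$ with

$$\mu2^{u_i}\le\theta(w_i)\le(1+2^{-h_i})\,\mu2^{u_i},$$

and reset $\mu$ to $\theta(w_i)/2^{u_i}$. This choice is always possible, because $1\le\mu\le\prod_i(1+2^{-h_i})\le e^{1/2}<2$ throughout.

Each chosen value is at least twice the previous one, and all are at most $\varepsilon_0/2$. Listed in decreasing order, they are the required $c_1,\dots,c_k$. ∎
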